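# Cotype and the Duality Gap for Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dual problem that Martínez-Legaz and Sosa attached to an equilibrium problem, for bifunctions whose diagonal subdifferential has a Lipschitz selection. No monotonicity, compactness or weak continuity is assumed. If the dual of a Banach space $X$ does not have finite cotype, we construct such a problem with a duality gap on every bounded convex subset of $X$ with non-empty interior. On the unit ball of a closed subspace $X$ of $c_0$ this is the only obstruction: all such problems have dual value $0$, and hence arbitrarily good approximate solutions, if and only if $X^*$ has finite cotype.

**Key words:** approximate solutions, cotype, duality gap, equilibrium problems, variational inequalities

## 1. Introduction

Let $K$ be a non-empty bounded convex subset of a real Banach space $X$. Following Blum and Oettli [3], we consider the equilibrium problem

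$$\text{(EP):}\quad\text{find }x\in K\text{ with }f(x,y)\geqslant 0\text{ for every }y\in K,$$

for a function $f:K\times X\to\mathbb R$ subject to three conditions:

- P1: $f$ vanishes on the diagonal of $K\times K$.
- P2: Each function $f_x:=f(x,\cdot)$ is convex and continuous.
- P3: There is a Lipschitz map $T:K\to X^*$ with $T(x)\in\partial f_x(x)$ for all $x\in K$.

The basic example is the variational inequality $f(x,y)=\langle T(x),y-x\rangle$ of an arbitrary Lipschitz operator.

Martínez-Legaz and Sosa [17] associated with (EP) the dual problem

$$\text{(D):}\quad\text{maximize }g(x^*):=i_K(x^*)-\inf_{x\in K}f_x^*(x^*),$$

where $i_K(x^*):=\inf_{y\in K}\langle x^*,y\rangle$ and $f_x^*$ is the Fenchel conjugate of $f_x$. They proved that $g\leqslant0$. They also proved that $\sup g=0$ exactly when (EP) has, for every $\epsilon>0$, an $\epsilon$-solution, that is, a point $x\in K$ with $f(x,\cdot)\geqslant-\epsilon$ on $K$ [17, Theorem 3.2]. We speak of a *duality gap* when $\sup g<0$. Other uses of Fenchel duality for (EP) can be found in Refs. [1, 2]. Our question is on which sets a gap can occur.

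The classical existence theorems [5, 10, 12] combine compactness with continuity in the same topology, or with some form of monotonicity. Such assumptions cannot simply be dropped. On an infinite-dimensional Hilbert ball, an affine variational inequality may have no solution [11]. That ball also has a Lipschitz self-map $F$ with $\inf_x\|x-F(x)\|>0$ [16], and $T=I-F$ then produces a gap. There are positive results for non-monotone operators on sufficiently small balls, under further hypotheses [7, 20].

We show that a local invariant of Banach space theory enters the answer. If $X^*$ does not have finite cotype, then every bounded convex set with non-empty interior carries a problem satisfying P1–P3 with a gap (Section 3). Finite cotype does not exclude a gap in general, as the Hilbert ball shows. It does so on the unit ball of any closed subspace of $c_0$, that is, on a cube cut by arbitrarily many homogeneous linear equations (Section 4). For these sets we therefore obtain a necessary and sufficient condition (Theorem 5.1). For instance, on the ball of $(\sum_n\ell_p^n)_{c_0}$, a problem satisfying P1–P3 can have a gap if and only if $p=1$. We know of no earlier result relating the solvability of (EP) to cotype.

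Several ideas are borrowed. The last step of Section 3 adapts the tube construction of Hirsch, Papadimitriou and Vavasis [13]; see also Ref. [16]. Lemma 2.2 is Pisier's Gaussian inequality [19] combined with a theorem of Maurey and Pisier [18]. Lemma 4.2 is known [15]. The iteration in Lemma 4.3 resembles James's blocking argument for $c_0$ [14]. Section 4 is also related in spirit to the recent proofs that $c_0$ fails Property (H) of Kasparov and Yu [4, 8], which concern the degree of maps between finite-dimensional spheres and are not used here.

## 2. Preliminaries

We write $B_X$ for the closed unit ball of $X$. For $x\in K$ and $p\in X^*$ we put

$$G(x,p):=\langle p,x\rangle-i_K(p)=\sup_{y\in K}\langle p,x-y\rangle\geqslant0 .$$

LEMMA 2.1. *Under P1–P3,*

$$\sup g\geqslant-\inf_{x\in K}G(x,T(x)),$$

*with equality if $f(x,y)=\langle T(x),y-x\rangle$.*

*Proof.* By P1 and P3, $f_x^*(T(x))=\langle T(x),x\rangle$, so $g(T(x))\geqslant-G(x,T(x))$. For a variational inequality, $f_x^*$ equals $+\infty$ at every other point. □

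A Banach space $Y$ has *finite cotype* if there are $q,C<\infty$ such that

$$\Big(\sum_j\|y_j\|^q\Big)^{1/q}\leqslant C\,\mathbb E\Big\|\sum_j\varepsilon_jy_j\Big\|$$

for all finite families in $Y$, where the $\varepsilon_j$ are independent random signs. The spaces $\ell_q$ with $1\leqslant q<\infty$ have finite cotype. The property passes to subspaces, isomorphic copies and finite direct sums, and from $Y$ to $\ell_1(Y)$. We need two theorems of Maurey and Pisier [18]; see [9, Chapters 11, 12 and 14] for all of this material.

- (C1) $Y$ fails to have finite cotype if and only if, for every $n$, there are $y_1,\dots,y_n\in Y$ with $\frac12\max_j|c_j|\leqslant\|\sum_j c_jy_j\|\leqslant\max_j|c_j|$ for all real $c_j$.
- (C2) If $Y$ has finite cotype, there is $C_0$ such that $\mathbb E\|\sum_j\gamma_jy_j\|\leqslant C_0\,\mathbb E\|\sum_j\varepsilon_jy_j\|$ for all finite families in $Y$, where the $\gamma_j$ are independent standard Gaussian variables.

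LEMMA 2.2. *If $Y$ has finite cotype, there is a constant $C$ such that, for every $k$ and every $L$-Lipschitz map $F:(\mathbb R^k,\|\cdot\|_\infty)\to Y$, a standard Gaussian vector $\gamma$ in $\mathbb R^k$ satisfies*

$$\mathbb E\|F(\gamma)-\mathbb EF(\gamma)\|\leqslant CL .$$

*Proof.* By mollification we may assume that $F$ is smooth. Then $\|\sum_j\pm\partial_jF\|\leqslant L$ everywhere, for all choices of signs. Let $\gamma'$ be an independent copy of $\gamma$. For each $t$, the vector $\gamma\cos t+\gamma'\sin t$ and its derivative in $t$ are independent standard Gaussian vectors. Integrating over $[0,\pi/2]$ and using (C2), we get

$$\mathbb E\|F(\gamma)-F(\gamma')\|\leqslant\frac\pi2\,\mathbb E\Big\|\sum_j\gamma_j'\,\partial_jF(\gamma)\Big\|\leqslant\frac\pi2C_0L .$$

Jensen's inequality finishes the proof. □

We fix a free ultrafilter on $\mathbb N$, and "$\lim$" always denotes the limit along it. A statement holds for *most* $n$ if it holds on a member of the ultrafilter. Every bounded sequence in $X^*$ has a weak* limit in this sense.

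## 3. Problems with a Duality Gap

Given $\rho>0$, we call a finite set $E\subset X^*$ a *$\rho$-system* for $K$ if

$$|x|_E:=\sum_{e\in E}|\langle e,x\rangle|\leqslant\|x\|\quad(x\in X),\qquad\sup_{x\in K}|\langle e,x\rangle|\geqslant\rho\quad(e\in E).$$

Subsets of $\rho$-systems are $\rho$-systems. In the next two lemmas we assume that $K\subset B_X$ and that $K$ has $\rho$-systems of arbitrarily large cardinality. In particular, $\rho\leqslant1$.

The first lemma arranges functionals in levels. A convex combination of two consecutive levels can be almost maximized at a point that uses one prescribed index and is almost annihilated by the earlier levels.

LEMMA 3.1. *For every $\eta>0$ there are $e_{j,i}\in X^*$, $0\leqslant i\leqslant j$, with the following properties. Put*

$$p_j:=\sum_ie_{j,i},\qquad|x|_j:=\sum_i|\langle e_{j,i},x\rangle|,\qquad\nu(\pi):=\sup_{x\in K}\sum_l\pi_l|x|_l .$$

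*Then $|x|_j\leqslant\|x\|$ for all $x$ and $j$. Moreover, if $0\leqslant i\leqslant j$ and $\pi$ is a probability vector supported in $\{j,j+1\}$, there is $y\in K$ such that*

$$\sum_l\pi_l\langle e_{l,i},y\rangle\geqslant\max\{\rho/2,\nu(\pi)\}-\eta,\qquad|\langle p_l,y\rangle|\leqslant\eta\quad(l<j).\tag{1}$$

*Proof.* Let $\epsilon:=\eta/5$ and let $\Lambda$ be a finite $\epsilon$-net of $[0,1]$. For $\rho$-systems $E,E'$ put

$$\nu_\lambda(E,E'):=\sup_{x\in K}\big[(1-\lambda)|x|_E+\lambda|x|_{E'}\big].$$

This number is at most $1$, and it is at least $\rho/2$ when both systems are non-empty. Among all sequences $(E_n)$ of $\rho$-systems with $\#E_n\to\infty$, choose one for which

$$\sum_{\lambda\in\Lambda}\lim_n\lim_m\nu_\lambda(E_n,E_m)$$

exceeds its infimum by less than $\epsilon$. We may assume that no $E_n$ is empty.

Split each $E_n$ into disjoint, possibly empty, sets $E_n^a$, $a\in\mathbb N$, so that $\#E_n^a\to\infty$ for each fixed $a$. Passing from $(E_n)$ to $(E^a_n)$ increases no term of the above sum. By the choice of $(E_n)$, it therefore lowers each term by less than $\epsilon$. Choose $y^{a,\lambda}_{n,m}\in K$ attaining $\nu_\lambda(E_n^a,E_m^a)$ up to $1/n$. For each $a$ and each $\lambda\in\Lambda$, for most $n$ and then for most $m$, the point $y=y^{a,\lambda}_{n,m}$ satisfies

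$$(1-\lambda)|y|_{E_n^a}+\lambda|y|_{E_m^a}>\nu_\lambda(E_n,E_m)-\epsilon .\tag{2}$$

Define

$$w(E):=\sum_{\lambda\in\Lambda}\lim_a\lim_n\lim_m|y^{a,\lambda}_{n,m}|_E .$$

This function is additive on disjoint unions, and it is at most $\#\Lambda$ on $\rho$-systems. Hence $\sum_a\lim_nw(E_n^a)\leqslant\#\Lambda$, and there is $a_0$ with

$$\sum_{a\geqslant a_0}\lim_nw(E_n^a)<\epsilon .\tag{3}$$

We now choose integers $n_j$ and pairwise distinct labels $a(j,i,\lambda)\geqslant a_0$, for $0\leqslant i\leqslant j$ and $\lambda\in\Lambda$. Let $D_j$ be the finite set of labels with first argument $j$, let $D_{-1}:=\emptyset$, and put $F_j:=\bigcup_{a\in D_{j-1}\cup D_j}E^a_{n_j}$. We require:

- (a) $w(F_j)<\epsilon$.
- (b) For $a=a(j,i,\lambda)$ and $(n,m)=(n_j,n_{j+1})$, the point $y_a:=y^{a,\lambda}_{n,m}$ satisfies (2), and $|y_a|_{F_l}<\epsilon$ for all $l<j$.

At step $j$, the sets $F_l$ with $l<j$ are known and satisfy (a). So, for each $\lambda$, most $a$ satisfy $\lim_n\lim_m|y^{a,\lambda}_{n,m}|_{F_l}<\epsilon$ for all $l<j$. We take the labels $a(j,i,\lambda)$ among these. We then choose $n_j$ such that:

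- (a) holds for $F_j$;
- the labels in $D_j$ satisfy the inequalities in (b) for $(n_j,m)$, for most $m$;
- the labels in $D_{j-1}$ satisfy (b).

Each of these conditions holds for most $n_j$. For the first this follows from (3), for the second from (2) and the choice of the labels, and for the third from the previous step. This completes the induction.

For $a\in D_{l-1}\cup D_l$ put $s^a_l:=\sum_{e\in E^a_{n_l}}\operatorname{sign}\langle e,y_a\rangle\,e$. Let $e_{l,i}$ be the sum of those $s_l^a$ whose label has second argument $i$. Then $|x|_l\leqslant|x|_{F_l}\leqslant|x|_{E_{n_l}}\leqslant\|x\|$.

Let $\pi_j=1-\lambda$ and $\pi_{j+1}=\lambda$, first with $\lambda\in\Lambda$. Take $a=a(j,i,\lambda)$ and $y=y_a$. The second part of (1) follows from (b). By (2),

$$\sum_l\pi_l\langle e_{l,i},y\rangle\geqslant\sum_l\pi_l\big(2|y|_{E^a_{n_l}}-|y|_{E_{n_l}}\big)\geqslant\nu_\lambda(E_{n_j},E_{n_{j+1}})-2\epsilon\geqslant\max\{\rho/2,\nu(\pi)\}-2\epsilon .$$

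For a general $\lambda$ we use the nearest element of $\Lambda$. This changes the left-hand side by at most $2\epsilon$ and $\nu(\pi)$ by at most $\epsilon$. □

We apply the lemma with the constants

$$c:=\rho^2/32,\qquad\kappa:=c/8,\qquad\eta:=\rho c^2/432,$$

and define affine operators $A_j:X\to X^*$ by

$$A_jx:=-p_j+\kappa S_jx,\qquad S_jx:=\sum_{0\leqslant i\leqslant j-2}\big(\langle e_{j,i},x\rangle p_i-\langle p_i,x\rangle e_{j,i}\big).$$

We have $\|p_j\|\leqslant1$, $\|S_j\|\leqslant2$ and $\langle S_jx,x\rangle=0$. For a probability vector $\pi$ with finite support, $A_\pi$, $S_\pi$ and $p_\pi$ denote the corresponding convex combinations. Thus

$$G(x,A_\pi x)=\sup_{y\in K}\big[\langle p_\pi,y-x\rangle-\kappa\langle S_\pi x,y\rangle\big].\tag{4}$$

The skew term $S_j$ has norm at most $2$, yet it penalizes each of the functionals $p_0,\dots,p_{j-2}$ separately. This keeps the approximate solutions of distant levels apart.

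LEMMA 3.2. *Let $0\leqslant l\leqslant j-3$, and let $\pi$ and $\sigma$ be probability vectors supported in $\{j,j+1\}$ and $\{0,l,l+1\}$, respectively. Then*

$$\max\{G(x,A_\pi x),\,G(x,A_\sigma x)\}\geqslant5\eta\qquad\text{for all }x\in K .$$

*Proof.* We begin with a consequence of Lemma 3.1, valid for any $\pi$ supported in two consecutive indices. If $y$ is as in (1) and $\beta:=\sum_m\pi_m\langle e_{m,i},y\rangle$, then

$$\sum_m\pi_m\sum_{i'\ne i}|\langle e_{m,i'},y\rangle|\leqslant\nu(\pi)-\beta\leqslant\eta.\tag{5}$$

Since $\eta\leqslant\rho/12$, it follows that

$$\beta\geqslant\rho/3,\qquad\langle p_\pi,y\rangle\geqslant\beta-\eta\geqslant\max\{\rho/3,\ \nu(\pi)-2\eta\}.\tag{6}$$

We claim that $\sup_Kp_\sigma\geqslant c$. If $l=0$, this follows from (6). Otherwise put $s:=\sigma_l+\sigma_{l+1}$. If $s\leqslant\rho/8$, then (6) applied to $p_0$ gives $\sup_Kp_\sigma\geqslant(1-s)\rho/3-s\geqslant\rho/6\geqslant c$. If $s>\rho/8$, then (1) and (6), applied to the normalized restriction of $\sigma$ to $\{l,l+1\}$, give $\sup_Kp_\sigma\geqslant s\rho/3-\eta\geqslant c$.

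Suppose now that $G(x,A_\sigma x)<5\eta$. Since $5\eta\leqslant c/4$, formula (4) yields

$$\langle p_\sigma,x\rangle>c-2\kappa-c/4=c/2.$$

Hence $\langle p_i,x\rangle>c/2$ for some $i\leqslant l+1\leqslant j-2$. Take $y$ as in (1) for this $i$ and the given $\pi$. By (6), $\langle p_\pi,y-x\rangle\geqslant-2\eta$. Only functionals $p_{i'}$ with $i'<j$ occur in $S_j$ and $S_{j+1}$, and the index $i$ occurs in both. So (1) and (5) give

$$-\langle S_\pi x,y\rangle\geqslant\beta\langle p_i,x\rangle-2\eta .$$

By (4), $G(x,A_\pi x)\geqslant\kappa\rho c/6-4\eta=5\eta$. □

THEOREM 3.1. *Let $K$ be a bounded convex subset of a Banach space $X$ which, for some $\rho>0$, has $\rho$-systems of arbitrarily large cardinality. Then there is a Lipschitz map $T:K\to X^*$ whose variational inequality has a duality gap.*

*Proof.* After scaling, $K\subset B_X$. Define $A_t$ for real $t\geqslant0$ by linear interpolation of the $A_j$, and put $A_t:=A_0$ for $t<0$. The map $(t,x)\mapsto A_tx$ is bounded and Lipschitz on $\mathbb R\times K$. Hence the functions

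$$d_j(x):=\min_{j\leqslant t\leqslant j+1}G(x,A_tx),\qquad d(x):=\inf_{j\geqslant0}d_j(x)$$

have a common Lipschitz constant. By Lemma 3.2, any two elements of $J(x):=\{j\geqslant0:d_j(x)<5\eta\}$ differ by at most $2$.

On the relatively open set $U:=\{x\in K:d(x)<4\eta\}$ put

$$t(x):=\frac{\sum_jj\,(5\eta-d_j(x))^+}{\sum_j(5\eta-d_j(x))^+}\in[\min J(x),\max J(x)].$$

The relatively open sets $\{d_{j_0}<4\eta\}$ cover $U$. On each of them only indices with $|j-j_0|\leqslant2$ contribute, and the denominator exceeds $\eta$. Thus $t$ is locally Lipschitz on $U$ with a uniform constant.

Let $s(x)$ be the point of $[0,1]$ nearest to $3-d(x)/\eta$, and let $h(x)$ be the point of $[-3,3]$ nearest to $9-6d(x)/\eta$. Define

$$T(x):=(1-s(x))A_0x+s(x)A_{t(x)+h(x)}x\quad(x\in U),\qquad T(x):=A_0x\quad(x\in K\setminus U).$$

On the relatively open set $\{d>3\eta\}$ we have $T=A_0$. So $T$ is locally Lipschitz with a uniform constant. As $K$ is convex, $T$ is Lipschitz.

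We check that $G(x,T(x))\geqslant\eta$ for every $x\in K$.

1. If $d(x)\leqslant\eta$, then $T(x)=A_{t(x)+3}x$. The integer part of $t(x)+3$ is at least $\min J(x)+3$, so it is not in $J(x)$. Hence $G(x,T(x))\geqslant5\eta$.
2. If $\eta\leqslant d(x)\leqslant2\eta$ or $d(x)\geqslant3\eta$, then $T(x)=A_{t'}x$ for some real $t'$. Hence $G(x,T(x))\geqslant d(x)\geqslant\eta$.
3. If $2\eta<d(x)<3\eta$, then $T(x)$ is a convex combination of $A_0x$ and $A_{t(x)-3}x$. If $t(x)\leqslant3$, it equals $A_0x$ and we argue as in case 2. Otherwise $T(x)=A_\sigma x$, where $\sigma$ is supported in $\{0,l,l+1\}$ and $l=\lfloor t(x)\rfloor-3\leqslant\max J(x)-3$. Lemma 3.2 with $j=\max J(x)$ gives $G(x,T(x))\geqslant5\eta$.

By Lemma 2.1, $\sup g\leqslant-\eta$. □

COROLLARY 3.1. *If $X^*$ does not have finite cotype, then every bounded convex subset of $X$ with non-empty interior carries a problem satisfying P1–P3 with a duality gap.*

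*Proof.* Suppose that $K$ contains a ball of radius $r$. The families given by (C1) for $Y=X^*$ are then $(r/2)$-systems for $K$. □

## 4. Problems on Subspaces of $c_0$

In this section $K=B_X$, so that $G(x,p)=\langle p,x\rangle+\|p\|$. In the three lemmas, $X$ is a closed subspace of $c_0$ in which the finitely supported vectors are dense.

For $0\leqslant n<m\leqslant\infty$, let $B(n,m)$ be the set of finitely supported elements of $B_X$ whose support lies in $(n,m]$. It is convex and symmetric, and it is compact if $m<\infty$. A finite sum of elements of $B_X$ with disjoint supports lies in $B_X$; we use this repeatedly. For $p\in X^*$ put

$$\|p\|_{n,m}:=\sup_{x\in B(n,m)}\langle p,x\rangle .$$

If $n_0<\dots<n_q\leqslant\infty$, then

$$\sum_i\|p\|_{n_{i-1},n_i}\leqslant\|p\|.\tag{7}$$

As $n\to\infty$ we have $\|p\|_{0,n}\to\|p\|$ by density, and $\|p\|_{n,\infty}\to0$ because $p$ extends to an element of $\ell_1$.

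Truncations of an element of $X$ need not belong to $X$. The next lemma provides a substitute.

LEMMA 4.1. *Let $0<\delta<1$. For every $n\geqslant0$ there is an integer $m(n)>n$ such that, for each $x\in(1-\delta)B(0,\infty)$:*

1. *some $u\in B(0,m(n))$ agrees with $x$ on the first $n$ coordinates;*
2. *some $v\in B(n,\infty)$ satisfies $x-v\in B(0,m(n))$.*

*In particular,*

$$(1-\delta)\|p\|\leqslant\|p\|_{0,m(n)}+\|p\|_{n,\infty}\qquad(p\in X^*).\tag{8}$$

*Proof.* Let $P$ be the restriction to the first $n$ coordinates. The set $P(B_X)$ is a bounded convex neighbourhood of $0$ in the finite-dimensional space $P(X)$. The compact convex sets $P(B(0,m))$ increase with $m$, and their union is dense in $P(B_X)$. Dini's theorem, applied to their support functions, shows that they contain $(1-\delta)P(B_X)$ for large $m$. This proves the first statement.

Fix an integer $q\geqslant1/\delta$. By the first statement there are $n=m_0<\dots<m_q$, independent of $x$, and vectors $u_l\in B(0,m_l)$ agreeing with $x$ on the first $m_{l-1}$ coordinates. Put $v:=x-\frac1q\sum_{l=1}^qu_l$. This vector vanishes on $(0,n]$, equals $(lx-u_l)/q$ on $(m_{l-1},m_l]$, and equals $x$ beyond $m_q$. Hence $v\in B(n,\infty)$, and $m(n):=m_q$ serves for both statements. □

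LEMMA 4.2. *If $(p_r)$ is a bounded sequence in $X^*$ with weak\* limit $p$, then*

$$\lim_r\|p_r\|=\|p\|+\lim_r\|p_r-p\| .$$

*Proof.* For finite $m$ we have $\lim_r\|p_r-p\|_{0,m}=0$. Since $\delta$ is arbitrary in (8), it follows that $\lim_r\|p_r-p\|_{n,\infty}=\lim_r\|p_r-p\|$ for each $n$. By (7),

$$\lim_r\|p_r\|\geqslant\|p\|_{0,n}+\lim_r\|p_r-p\|-\|p\|_{n,\infty}.$$

Now let $n\to\infty$. The reverse inequality is the triangle inequality. □

The following lemma takes the place of weak continuity. By prescribing an initial block and a distant block of the argument, one can make an operator small on the coordinates between them, whatever the argument is there.

LEMMA 4.3. *Let $a\geqslant0$ be an integer, let $\delta>0$, and let $\mathcal S$ be a finite set of Lipschitz maps from $B(a,\infty)$ to $X^*$. Then there are $b>a$, $w\in B(a,b)$ and $z_r\in B(r,\infty)$, $r>b$, such that*

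$$\|S(w+v+z_r)\|_{b,r}\leqslant\delta\qquad\text{for all }S\in\mathcal S,\ r>b,\ v\in B(b,r).$$

*Proof.* Put $\mu_{n,m}(y):=\sum_{S\in\mathcal S}\|S(y)\|_{n,m}$. These functions have a common Lipschitz constant $L_0>0$, and they increase with the interval $(n,m]$. By (7), their sums over consecutive intervals are bounded by a constant $M_0$. For $s,\tau>0$ consider the following statement.

> $H(s,\tau)$: For every $n>a$ there is an integer $m>n$ with this property. Each tail $z\in B(m,\infty)$ has a centre $c\in B(n,m)$ such that, for every head $x\in B(a,n)$, some $v\in B(n,m)$ satisfies $\|v-c\|\leqslant s$ and $\mu_{n,m}(x+v+z)\geqslant\tau$.

Assume that the lemma is false. Then for each $n>a$ and $w\in B(a,n)$ there is $r>n$ such that every $z\in B(r,\infty)$ admits $v\in B(n,r)$ with $\mu_{n,r}(w+v+z)>\delta$. Let $m$ be the largest of these $r$ as $w$ runs over a finite $\delta/(2L_0)$-net of $B(a,n)$. Taking $c=0$, we obtain $H(1,\delta/2)$.

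We claim that $H(s,\tau)$ implies $H(s/2,\tau')$ whenever $0<\tau'<\tau$. Given $n$, let $x_1,\dots,x_q$ be a $(\tau-\tau')/L_0$-net of $B(a,n)$. Put $n_0:=n$, let $n_i$ be the integer that $H(s,\tau)$ associates with $n_{i-1}$, and put $m:=n_q$.

Given $z\in B(m,\infty)$, choose $c_q,\dots,c_1$ in this order, with $c_i\in B(n_{i-1},n_i)$ a centre for the tail $c_{i+1}+\dots+c_q+z$. Let $v_i\in B(n_{i-1},n_i)$ be the vector provided for this tail and the head $x_i+c_1+\dots+c_{i-1}$. Set

$$c:=\frac12\sum_l(c_l+v_l),\qquad\tilde v_i:=v_i+\sum_{l\ne i}c_l .$$

These vectors lie in $B(n,m)$. The difference $\tilde v_i-c$ is a sum of the disjointly supported vectors $\pm\frac12(v_l-c_l)$, so its norm is at most $s/2$. Moreover,

$$\mu_{n,m}(x_i+\tilde v_i+z)\geqslant\mu_{n_{i-1},n_i}(x_i+\tilde v_i+z)\geqslant\tau .$$

Every head lies within $(\tau-\tau')/L_0$ of some $x_i$, so the claim follows.

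By iteration, $H(s,\delta/4)$ holds for some $s\leqslant\delta/(8L_0)$. Take $q>8M_0/\delta$, and choose $n_0<\dots<n_q$ and $c_q,\dots,c_1$ as above, with $z=0$. For $y:=\sum_ic_i$, the head $c_1+\dots+c_{i-1}$ gives

$$\mu_{n_{i-1},n_i}(y)\geqslant\delta/4-L_0s\geqslant\delta/8\qquad(1\leqslant i\leqslant q).$$

The sum of these numbers exceeds $M_0$, a contradiction. □

We say that $X$ *embeds almost isometrically into $c_0$* if, for every $\epsilon>0$, there is an isomorphism $V$ from a closed subspace of $c_0$ onto $X$ with $\|V\|\leqslant1$ and $\|V^{-1}\|\leqslant1+\epsilon$. All closed subspaces of $c_0$ have this property. So do all $c_0$-sums of sequences of finite-dimensional normed spaces, because each summand is almost isometric to a subspace of some $\ell_\infty^N$.

THEOREM 4.1. *Suppose that $X$ embeds almost isometrically into $c_0$ and that $X^*$ has finite cotype. Then every Lipschitz map $T:B_X\to X^*$ satisfies*

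$$\alpha:=\inf_{x\in B_X}G(x,T(x))=0 .$$

*Proof.* Let $L>0$ be a Lipschitz constant of $T$, and let $M$ be a bound for $\|T(x)\|$.

*Step 1: reduction.* Let $V:Z\to X$ be as in the definition. Take a biorthogonal system $(z_n,z_n^*)$ whose vectors span a dense subspace of $Z$, and finitely supported $z_n'\in c_0$ with $\sum_n\|z_n^*\|\|z_n'-z_n\|$ small. The map $z\mapsto z+\sum_n\langle z_n^*,z\rangle(z_n'-z_n)$ is as close to the inclusion of $Z$ in $c_0$ as we wish, and it sends $z_n$ to $z_n'$. So we may assume that the finitely supported vectors are dense in $Z$.

The space $Z^*$ has finite cotype, the map $T':=V^*\circ T\circ V$ is Lipschitz on $B_Z$, and

$$G(Vz,T(Vz))\leqslant\langle T'(z),z\rangle+\|T'(z)\|+\epsilon M .$$

It therefore suffices to treat the spaces considered in the lemmas.

Fix $0<\delta<1$, and let $m(\cdot)$ be given by Lemma 4.1. Choose $k$ so large that $\mathbb P(\gamma_1<1/\delta)^k\leqslant\delta$.

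*Step 2: limit operators.* We construct integers

$$0=n_0<a_1<b_1<n_1<\dots<a_k<b_k<n_k,$$

vectors $w_j\in B(a_j,b_j)$, and maps

$$(p^j,q^j):B(0,\infty)\times[0,1]^j\to X^*\oplus_1\ell_1^j\qquad(0\leqslant j\leqslant k),$$

with $q^j\geqslant0$. The coordinates of $q^j$ record the norm lost in successive weak* limits. Writing $W_i:=B(0,a_i)+w_i+B(b_i,\infty)$, we require the following at every $(y,\theta)$ and for every $1\leqslant i\leqslant j$.

- (a) $(p^j,q^j)$ is bounded by $M$, and it is $L$-Lipschitz for the distance $\max\{\|y-y'\|,\|\theta-\theta'\|_\infty\}$.
- (b) If $\theta_i=0$, then $q^j_i=0$.
- (c) $\langle p^j,y\rangle+\|p^j\|+2\|q^j\|_1\geqslant\alpha$.
- (d) If $\theta_i=1$ and $y\in W_i$, then $\|p^j\|_{b_i,\infty}\leqslant2\delta$.

We start with $p^0:=T$. At stage $j$, put $a_j:=m(n_{j-1})$. Apply Lemma 4.3, with $a=a_j$, to the maps $p^{j-1}(y_0+\cdot\,,\theta^0)$, where $(y_0,\theta^0)$ runs over a finite $\delta/L$-net of $B(0,a_j)\times[0,1]^{j-1}$. This gives $b_j$, $w_j$ and $(z_r)$. Put $n_j:=m(b_j)$.

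Given $(y,\theta)$, for $r$ beyond the support of $y$ let $(p_r,q_r)$ be the value of $(p^{j-1},q^{j-1})$ at $(y+\theta_jz_r,\theta_1,\dots,\theta_{j-1})$. Define

$$p^j(y,\theta):=\text{weak*-}\lim_rp_r,\qquad q^j(y,\theta):=\Big(\lim_rq_r,\ \lim_r\|p_r-p^j(y,\theta)\|\Big).$$

The bound in (a) follows from Lemma 4.2. For two arguments, with sequences $p_r,p_r'$ and limits $p,p'$, the same lemma applied to $p_r-p_r'$ gives

$$\|p-p'\|+\Big|\lim_r\|p_r-p\|-\lim_r\|p_r'-p'\|\Big|\leqslant\lim_r\|p_r-p_r'\| .$$

For large $r$, the vector $z_r$ is disjointly supported from $y$ and $y'$, so the Lipschitz constant is preserved. Property (b) is inherited for $i<j$. It holds for $i=j$ because $(p_r)$ is constant when $\theta_j=0$.

For (c), we pass to the limit in

$$\alpha\leqslant\langle p_r,y+\theta_jz_r\rangle+\|p_r\|+2\|q_r\|_1,$$

using Lemma 4.2 and the estimate $|\langle p_r,z_r\rangle|\leqslant\|p^j\|_{r,\infty}+\|p_r-p^j\|$.

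For (d) with $i=j$, Lemma 4.3 and the choice of the net give $\|p_r\|_{b_j,r}\leqslant2\delta$ for all large $r$. For $i<j$, we have $y+\theta_jz_r\in W_i$ for all large $r$, so $\|p_r\|_{b_i,\infty}\leqslant2\delta$. In both cases (d) follows by testing against a fixed element of $B(b_i,\infty)$.

*Step 3: perturbations.* Let $x_1,\dots,x_N$ be a $\delta$-net of $(1-\delta)B(0,m(n_k))$. For each $l$ and $j$, apply to $x_l$ the first statement of Lemma 4.1 with $n=n_{j-1}$, and the second with $n=b_j$. We obtain a vector $x_l^j:=u+w_j+v\in W_j$ that agrees with $x_l$ outside $(n_{j-1},n_j]$. For $\xi$ in the unit simplex of $\mathbb R^N$ and $\theta\in[0,1]^k$, put

$$x(\xi):=\sum_l\xi_lx_l,\qquad x^j(\xi):=\sum_l\xi_lx_l^j,\qquad y(\xi,\theta):=x(\xi)+\sum_{j=1}^k\theta_j\big(x^j(\xi)-x(\xi)\big).$$

On $(n_{j-1},n_j]$, the vector $y(\xi,\theta)$ is a convex combination of $x(\xi)$ and $x^j(\xi)$. Beyond $n_k$ it equals $x(\xi)$. Hence it lies in $B(0,\infty)$ and is $2$-Lipschitz in $\theta$.

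If $\theta_j=1$, then $y(\xi,\theta)$ is obtained from $x^j(\xi)\in W_j$ by adding elements of $X$ supported in $(0,n_{j-1}]$ or in $(n_j,n_k]$. As its norm is at most $1$, it belongs to $W_j$.

*Step 4: averaging.* Let $\theta_j$ be the point of $[0,1]$ nearest to $\delta\gamma_j$, where $\gamma$ is a standard Gaussian vector in $\mathbb R^k$. Then $\mathbb P(\theta_j=0)=1/2$ and $\mathbb E\theta_j\leqslant\delta$. With probability at least $1-\delta$, some $\theta_j$ equals $1$.

Let $(p,q)$ be the value of $(p^k,q^k)$ at $(y(\xi,\theta),\theta)$. Its expectation $(\bar p,\bar q)$ depends continuously on $\xi$. A continuous variational inequality on a compact convex subset of $\mathbb R^N$ has a solution [12]. Applying this to $\xi\mapsto(\langle\bar p,x_l\rangle)_l$ on the simplex, we fix $\xi$ such that

$$\langle\bar p,x(\xi)\rangle=\min_l\langle\bar p,x_l\rangle .$$

Every point of the symmetric set $B(0,m(n_k))$ lies within $2\delta$ of some $x_l$. Therefore

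$$\|\bar p\|_{0,m(n_k)}\leqslant-\langle\bar p,x(\xi)\rangle+2M\delta.$$

By (d) and Step 3, $\|\bar p\|_{n_k,\infty}\leqslant2\delta+M\delta$. Now (8) gives

$$\langle\bar p,x(\xi)\rangle+\|\bar p\|\leqslant(4M+2)\delta .\tag{9}$$

As a function of $\gamma$, the pair $(p,q)$ is $2L\delta$-Lipschitz for $\|\cdot\|_\infty$. Lemma 2.2 for $Y=X^*\oplus_1\ell_1$ gives

$$\mathbb E\|p-\bar p\|+\mathbb E\|q-\bar q\|_1\leqslant2CL\delta,\tag{10}$$

with $C$ independent of $k$ and $\delta$. By (b), each $q_j$ vanishes with probability at least $1/2$, so $\mathbb E|q_j-\bar q_j|\geqslant\bar q_j/2$. Hence

$$\mathbb E\|q\|_1=\|\bar q\|_1\leqslant2\,\mathbb E\|q-\bar q\|_1.$$

Finally, $\|\mathbb Ey(\xi,\theta)-x(\xi)\|\leqslant2\delta$. Taking expectations in (c) and using (9) and (10), we obtain

$$\alpha\leqslant\langle\bar p,\mathbb Ey(\xi,\theta)\rangle+\|\bar p\|+2\,\mathbb E\|p-\bar p\|+4\,\mathbb E\|q-\bar q\|_1\leqslant(8CL+6M+2)\delta .$$

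Since $\delta$ is arbitrary, $\alpha=0$. □

## 5. The Dual Problem

The two preceding sections together give the characterization.

THEOREM 5.1. *Let $X$ be a closed subspace of $c_0$ or, more generally, a Banach space that embeds almost isometrically into $c_0$, and let $K=B_X$. The following statements are equivalent:*

1. *$X^*$ has finite cotype.*
2. *For every $f$ satisfying P1–P3, the optimal value of (D) is $0$.*
3. *For every $f$ satisfying P1–P3, the equilibrium problem for $f(x,y)+\langle u^*,y-x\rangle$ has a solution for a norm dense set of $u^*\in X^*$.*

*Proof.* $1\Rightarrow3$. Fix $u_0^*\in X^*$ and $\epsilon>0$. Theorem 4.1, applied to $T+u_0^*$, gives $x\in K$ such that $p:=T(x)+u_0^*$ satisfies $G(x,p)\leqslant\epsilon^2$. This says that $-p$ is an $\epsilon^2$-subgradient at $x$ of the indicator function of $K$. By the Brøndsted–Rockafellar theorem [6], there are $x'\in K$ and $p'\in X^*$ with

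$$\|x'-x\|\leqslant\epsilon,\qquad\|p'-p\|\leqslant\epsilon,\qquad G(x',p')=0.$$

Put $u^*:=p'-T(x')$. Then $\|u^*-u_0^*\|\leqslant(1+L)\epsilon$, where $L$ is a Lipschitz constant of $T$, and

$$f(x',y)+\langle u^*,y-x'\rangle\geqslant\langle p',y-x'\rangle\geqslant0\qquad(y\in K).$$

$3\Rightarrow2$. A solution of the perturbed problem with $\|u^*\|\leqslant\epsilon$ is a $2\epsilon$-solution of (EP). Now apply [17, Theorem 3.2].

$2\Rightarrow1$. This follows from Corollary 3.1. □

For $X=(\sum_n\ell_p^n)_{c_0}$ with $1\leqslant p\leqslant\infty$, the dual is $(\sum_n\ell_q^n)_{\ell_1}$, where $1/p+1/q=1$. It has finite cotype exactly when $p>1$. The exceptional space, with $p=1$, is isometric to a subspace of $c_0$. Thus linear equality constraints alone can turn a set on which P1–P3 exclude a gap into one on which they do not.

Our last example is a game with countably many populations. Population $i$ has a default action of cost $0$ and $d_i\geqslant1$ other actions. Its state is a point $x_i$ of

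$$C_i:=\{\zeta\in\mathbb R^{d_i}:\zeta\geqslant0,\ \|\zeta\|_1\leqslant1\}.$$

Let $X:=(\sum_i\ell_1^{d_i})_{c_0}$ and $K:=\{x\in X:x_i\in C_i\text{ for all }i\}$. A map $T:K\to X^*$ lists the costs of the actions in each state, and $G(x,T(x))$ is the total regret of the populations.

PROPOSITION 5.1. *The variational inequality of every Lipschitz map $T:K\to X^*$ has dual value $0$ if and only if $\sup_id_i<\infty$.*

*Proof.* The $d_i$ coordinate functionals of block $i$ form a $1$-system for $K$. So Theorem 3.1 gives a gap if the $d_i$ are unbounded.

If they are bounded, $X$ coincides, up to an equivalent norm, with $Z:=(\sum_i\ell_2^{d_i})_{c_0}$. Write $|\cdot|$ for the Euclidean norms. We use a weighted form of the normal map [21]. For $z\in B_Z$, let $x_i$ be the Euclidean projection of $3z_i$ onto $C_i$, so that $x=(x_i)\in K$. Put

$$v_i:=3z_i-x_i,\qquad p:=T(x),\qquad T'_i(z):=p_i+|p_i|v_i .$$

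Then $T':B_Z\to Z^*$ is Lipschitz. If $|v_i|\leqslant1$, then $|z_i|\leqslant2/3$. If $|v_i|>1$, then $\langle T_i'(z),v_i\rangle\geqslant0$, whence $\langle T'_i(z),z_i\rangle\geqslant-|T_i'(z)|/3$. In both cases,

$$\langle T_i'(z),z_i\rangle+|T_i'(z)|\geqslant|T_i'(z)|/3 .$$

For $y\in K$ we have $\langle v_i,x_i-y_i\rangle\geqslant0$, so $\langle p_i,x_i-y_i\rangle\leqslant2|T_i'(z)|$. Summing over $i$, we get

$$G(x,T(x))\leqslant6\big(\langle T'(z),z\rangle+\|T'(z)\|\big).$$

By Theorem 4.1, the right-hand side has infimum $0$ on $B_Z$. Lemma 2.1 completes the proof. □
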